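# A SHORT PROOF OF THE MEYER–WOODROOFE BOUNDS ON THE DEGREES OF FREEDOM IN MONOTONE REGRESSION

Claude

*Autonomous unpublished manuscript*

Let $D$ be the number of distinct fitted values when a nondecreasing regression function is estimated by least squares from $n$ observations with independent, identically distributed normal errors. A short, self-contained proof is given that $\sqrt{E(D^2)}$ is at most an absolute constant times $1+\log n+\Delta^{2/3}n^{1/3}$, where $\Delta$ is the total increase of the function in units of the error standard deviation. This contains both moment bounds of Meyer and Woodroofe (2000). The proof consists of a piecewise linear change of variables and an integration over levels. The same integration gives their asymptotic formulas for the risk and the residuals, under their conditions on the design and on the derivative of the function.

*Key words and phrases.* Change of variables, effective dimension, greatest convex minorant, isotonic regression, level sets.

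**1. Introduction.** Consider data

$$y_i=\mu(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

in which $0\le x_1<\dots<x_n\le1$ are fixed, $\mu$ is nondecreasing on $[0,1]$, $\sigma>0$, and the $\varepsilon_i$ are independent and standard normal. The mean vector $\theta$, with components $\theta_i=\mu(x_i)$, lies in the cone $\Omega=\{\omega\in\mathbb R^n:\omega_1\le\dots\le\omega_n\}$. Its least squares estimator $\hat\theta=\hat\theta(y)$ is the point of $\Omega$ nearest to $y$, that is, the unique solution of

$$\hat\theta\in\Omega,\qquad \langle y-\hat\theta,\hat\theta\rangle=0,\qquad \langle y-\hat\theta,\omega\rangle\le0\quad\text{for all }\omega\in\Omega. \tag{2}$$

Let $D$ count the distinct values among $\hat\theta_1,\dots,\hat\theta_n$. Meyer and Woodroofe (2000) proposed $D$ as the degrees of freedom of the fit. Their Theorem 1 bounds $E(D)$ and $E(D^2)$ for all $\mu$ and all designs. Their Theorem 2 gives the leading terms of $E\|\hat\theta-\theta\|^2$ and $E\langle\theta,y-\hat\theta\rangle$ for smooth, strictly increasing $\mu$ and regular designs.

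Both theorems are proved here in full. The map $y\mapsto y+\hat\theta(y)$ has Jacobian $2^D$, and this bounds $D$ in terms of a quadratic function $G$ of $\hat\theta-\theta$. In turn, $G$ is at most the integral over levels $t$ of the maximum $M(t)$ of a random walk with negative drift. One estimate of $M(t)$ then gives both parts of Theorem 1 and all the uniform integrability needed for Theorem 2. Beyond elementary integration, the proof of Theorem 1 uses only (2) and the maximal inequality for nonnegative martingales.

The original proof of Theorem 1 estimates the probability of a jump at each index. It requires results on ladder variables, a bound for the sum of two maximal averages, windows adapted to $\theta$, a count of the short windows, and a further argument for $E(D^2)$. None of these is needed below. Later work, including Zhang (2002), Chatterjee, Guntuboyina and Sen (2015) and Shang (2026), gives precise bounds on the risk. These do not directly give Theorem 1, because the general inequality $E\|\hat\theta-\theta\|^2\le\sigma^2E(D)$ points the other way. The closest alternative is to combine Stein's (1981) identity with a localized Gaussian width bound, as in Chatterjee (2014), and to treat $E(D^2)$ by the second order Stein formula of Bellec and Zhang (2021). Here Proposition 1 takes the place of the two Stein formulas, and Lemmas 1 and 2 take the place of the entropy bound and chaining on which that width bound rests.

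The ingredients have precedents. For $\theta=0$, Proposition 1 follows from the conic Steiner formula of McCoy and Tropp (2014), and its proof is an elementary case of the nonlinear Gaussian change of variables studied by Ramer (1974). Offsetting the noise by a multiple of the squared error is familiar from Chatterjee (2014) and Liang, Rakhlin and Sridharan (2015). The study of a monotone estimator through its inverse, integrated over levels, goes back to Groeneboom (1985); see also Durot (2007) and, for the decomposition of isotonic regression by levels, Jordan, Mühlemann and Ziegel (2019). The boundary crossing bound in Lemma 2 and the summation by parts in Section 5 were used by Meyer and Woodroofe for their Theorem 2. Lemma 3 and Corollary 1 are known from Groeneboom (2011, Remark 2.7).

**2. The projection.** Below, $\|\cdot\|$ is the Euclidean norm, $\|X\|_2=\sqrt{E(X^2)}$ for a random variable $X$, and $z_+=\max(z,0)$.

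*The divergence.* The sets of indices on which $\hat\theta$ takes its distinct values form a partition $\pi(y)$ of $\{1,\dots,n\}$ into $D$ blocks. If $A$ is a block, then $\hat\theta\pm\delta1_A\in\Omega$ for small $\delta$, so $\langle y-\hat\theta,1_A\rangle=0$ by (2). Thus $\hat\theta(y)=\Pi_\pi y$ on the set $C_\pi=\{y:\pi(y)=\pi\}$, where $\Pi_\pi$ averages over the blocks of $\pi$. This is an orthogonal projection of rank $D$.

Outside a null set, the vectors $\Pi_\pi y$ are distinct for distinct $\pi$, and there the continuity of $\hat\theta$ makes $\pi(y)$ locally constant. So $D$ agrees almost everywhere with $\operatorname{div}(\hat\theta)$, which is how Meyer and Woodroofe define it.

*A change of variables.* Suppose that $\sigma=1$, and let

$$f=\hat\theta-\theta,\qquad G=2\langle\varepsilon,f\rangle-\tfrac12\|f\|^2.$$

By (2), $\langle\varepsilon,f\rangle-\|f\|^2=\langle y-\hat\theta,\hat\theta-\theta\rangle\ge0$. Hence

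$$G\ge\langle\varepsilon,f\rangle+\tfrac12\|f\|^2\ge\tfrac32\|f\|^2. \tag{3}$$

PROPOSITION 1. *If $\sigma=1$, then $E(2^De^{-G})\le1$, and*

$$\|D\|_2\log2\le\|G\|_2+\sqrt2. \tag{4}$$

PROOF. Let $T(y)=y+\hat\theta(y)$. Since $T(y)-2\hat\theta(y)=y-\hat\theta(y)$, (2) shows that the projection of $T(y)$ is $2\hat\theta(y)$. So $T$ maps each $C_\pi$ into itself. On $C_\pi$ it is the linear map $I+\Pi_\pi$, with determinant $2^D$. If $\varphi$ is the standard normal density on $\mathbb R^n$, it follows that

$$\int2^{D(y)}\varphi[T(y)-2\theta]\,dy=\sum_\pi\int_{T(C_\pi)}\varphi(z-2\theta)\,dz\le1.$$

Now $T(y)-2\theta=\varepsilon+f$, and $\varphi(\varepsilon+f)\ge e^{-G}\varphi(\varepsilon)$ by (3). This proves the first assertion. By Markov's inequality, $X=(D\log2-G)_+$ satisfies $P(X>z)\le e^{-z}$ for $z>0$. So $E(X^2)\le2$, which gives (4). □

**3. Monotone regression.**

*Moments of $D$.* The first theorem, proved in Section 4, requires nothing beyond the model (1).

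THEOREM 1. *Let $\Delta=[\mu(1)-\mu(0)]/\sigma$. For every $n\ge1$,*

$$\sqrt{E(D^2)}\le111+18\log n+8\Delta^{2/3}n^{1/3}. \tag{5}$$

*In particular, for $n\ge3$,*

$$E(D)\le\kappa_0(\Delta+\log n)+\kappa_1\Delta^{2/3}n^{1/3},\qquad E(D^2)\le\kappa_2^2\big[\Delta^2+(1+\Delta)^{4/3}n\big], \tag{6}$$

*with $\kappa_0=129$, $\kappa_1=8$ and $\kappa_2=137$.*

The inequalities (6) are (16) and (17) of Meyer and Woodroofe (2000). They follow from (5) because $1\le\log n\le\sqrt n$ for $n\ge3$. In fact, (5) shows that the summands $\Delta$ and $\Delta^2$ in (6) may be dropped, and that $E(D^2)=O(n^{2/3})$ for fixed $\Delta$. The constants have not been optimized.

*Asymptotic formulas.* Now fix $\mu$ and $\sigma$, allow the design to depend on $n$, and put $F_n(x)=\#\{i:x_i\le x\}/n$. Write

$$W(s)=\mathbb B(s)+\tfrac12s^2,\qquad s\in\mathbb R,$$

where $\mathbb B$ is two-sided standard Brownian motion. A tilde will denote the greatest convex minorant of a function. The constants in the next theorem are $a=-E[\widetilde W(0)]$ and $b=E[\widetilde W'(0)^2]$.

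THEOREM 2. *Let $F$ be a continuous, strictly increasing distribution function on $[0,1]$. Assume that*

$$\Gamma_n:=\sup_{0\le x\le1}|F_n(x)-F(x)|=o(n^{-1/3}) \tag{7}$$

*and that $\nu=\mu\circ F^{-1}$ is continuously differentiable, with $\nu'>0$, on $[0,1]$. Put $\Delta_0=\sigma^{4/3}\int_0^1\nu'(v)^{2/3}dv$. Then $0<a,b<\infty$ and, as $n\to\infty$,*

$$E\langle\theta,y-\hat\theta\rangle\sim-a\Delta_0n^{1/3},\qquad E\|\hat\theta-\theta\|^2\sim b\Delta_0n^{1/3}. \tag{8}$$

The proof is in Section 5. The bias correction of Meyer and Woodroofe uses the ratio $c_1=(2a+b)/(a+b)$, for which their simulations gave $1.496$. Groeneboom (2011) obtained $a=b$ with the help of Airy functions. It can also be read off from (8).

COROLLARY 1. *$a=b$, and so $c_1=3/2$.*

PROOF. Take $\sigma=1$, $x_i=i/n$ and $\mu(x)=\lambda x$ with $\lambda>0$. By (2), $\|\varepsilon\|^2-\|y-\hat\theta\|^2=\|\hat\theta-\theta\|^2-2\langle\theta,y-\hat\theta\rangle$. So the expected residual sum of squares is

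$$R_n(\lambda)=n-(2a+b)\lambda^{2/3}n^{1/3}+o(n^{1/3}).$$

The squared distance from $y$ to $\Omega$ is convex in $y$, with gradient $2(y-\hat\theta)$. Hence $R_n(\lambda)\ge R_n(1)+2(\lambda-1)E\langle\theta,y-\hat\theta\rangle$, where the last expectation is computed at $\lambda=1$. In the limit, $(2a+b)(\lambda^{2/3}-1)\le2a(\lambda-1)$ for all $\lambda>0$. The two sides agree at $\lambda=1$, so their derivatives agree there too, and $a=b$. □

**4. Proof of Theorem 1.** Dividing $y$ by $\sigma$ changes neither $D$ nor $\Delta$, so let $\sigma=1$. For a level $t\in\mathbb R$, put

$$k=k(t)=\#\{i:\theta_i\le t\},\qquad \hat k=\hat k(t)=\#\{i:\hat\theta_i\le t\}.$$

For $0\le j\le n$, let

$$Z_t(j)=\sum_{i\le k}\varepsilon_i-\sum_{i\le j}\varepsilon_i,\qquad q_t(j)=\sum_{\min(j,k)<i\le\max(j,k)}|\theta_i-t|,$$

and define

$$M(t)=\max_{0\le j\le n}\,[2Z_t(j)-q_t(j)].$$

The choice $j=k$ shows that $M(t)\ge0$.

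LEMMA 1. *With integrals taken over $\mathbb R$,*

$$\langle\varepsilon,f\rangle=\int Z_t(\hat k)\,dt,\qquad \tfrac12\|f\|^2=\int q_t(\hat k)\,dt. \tag{9}$$

*Consequently $0\le G\le\int M(t)\,dt$.*

PROOF. Since $\theta$ and $\hat\theta$ are nondecreasing, $1\{i\le k\}-1\{i\le\hat k\}=1\{\theta_i\le t\}-1\{\hat\theta_i\le t\}$. As a function of $t$, this difference has integral $f_i$, and its absolute value times $|\theta_i-t|$ has integral $f_i^2/2$. Multiplying the first integral by $\varepsilon_i$ and summing each over $i$ gives (9). The last assertion follows from (9) and (3). □

LEMMA 2. *For all $t\in\mathbb R$ and $h>0$,*

$$\|M(t)\|_2\le\sum_{i=1}^n(h-|\theta_i-t|)_++\frac4h. \tag{10}$$

*Moreover, if $J=[\mu(0)-n^{-1/2},\,\mu(1)+n^{-1/2}]$, then*

$$\int_{\mathbb R\setminus J}\|M(t)\|_2\,dt\le12\log n+64. \tag{11}$$

PROOF. Since $|\theta_i-t|\ge h-(h-|\theta_i-t|)_+$,

$$M(t)\le\sum_{i=1}^n(h-|\theta_i-t|)_++Y,\qquad Y=\max_j\,[2Z_t(j)-h|j-k|]\ge0.$$

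As $j$ moves away from the nonrandom index $k$ in either direction, $\exp[hZ_t(j)-\frac12h^2|j-k|]$ is a martingale with mean one. The maximal inequality gives $P(Y>z)\le2e^{-hz/2}$. So $E(Y^2)\le16/h^2$, and (10) follows.

For (11), let $r>0$ be the distance from $t$ to $[\mu(0),\mu(1)]$. Taking $h=r$ in (10) gives $\|M(t)\|_2\le4/r$. Also, $M(t)\le\sum_i(2|\varepsilon_i|-r)_+\le8r^{-2}\sum_i|\varepsilon_i|^3$, and $E(\varepsilon_i^6)=15$, so that $\|M(t)\|_2\le32n/r^2$. The integral in (11) is therefore at most

$$2\int_{n^{-1/2}}^n\frac4r\,dr+2\int_n^\infty\frac{32n}{r^2}\,dr=12\log n+64.\qquad\square$$

PROOF OF (5). Each summand in (10) has integral $h^2$ over $t\in\mathbb R$, wherever $\theta_i$ may be. The length of $J$ is $\ell=\Delta+2n^{-1/2}$. With $h=(\ell/n)^{1/3}$,

$$\int_J\|M(t)\|_2\,dt\le nh^2+\frac{4\ell}h=5\ell^{2/3}n^{1/3}\le5\Delta^{2/3}n^{1/3}+8.$$

Lemma 1, Minkowski's inequality and (11) now give

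$$\|G\|_2\le5\Delta^{2/3}n^{1/3}+12\log n+72. \tag{12}$$

Substituting (12) in (4) and using $1/\log2<3/2$ gives (5). □

**5. Proof of Theorem 2.** By scaling, one may again take $\sigma=1$. The notation of Section 4 is retained. The first step is to express $b$ in terms of the minimizer of $W$. For $u\in\mathbb R$, let $\psi(u)=\min_s[W(s)-us]$. The minimum is attained because $\mathbb B(s)=o(|s|)$ as $|s|\to\infty$, almost surely.

LEMMA 3. *Almost surely, $W$ has a unique minimizer $\tau$ and $\widetilde W'(0)$ exists. The latter has the distribution of $-\tau$, so that $b=E(\tau^2)$.*

PROOF. Up to an additive term not depending on $s$, $W(s+u)-u(s+u)$ equals $\mathbb B(s+u)-\mathbb B(u)+s^2/2$, which is a copy of $W$. So the probability that $W(s)-us$ has a unique minimizer does not depend on $u$. Uniqueness holds wherever the concave function $\psi$ is differentiable, hence for all but countably many $u$. By Fubini's theorem the probability is one. The minimizer $\tau_u$ is distributed as $\tau+u$.

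Since $\psi(u)\le\widetilde W(s)-us\le W(s)-us$, the point $\tau_u$ also minimizes $\widetilde W(s)-us$. Let $X$ be either one-sided derivative of $\widetilde W$ at $0$. Then $\tau_u>0$ implies $X\le u$, and $X<u$ implies $\tau_u\ge0$. Thus $P(-\tau<u)\le P(X\le u)$ and $P(X<u)\le P(-\tau\le u)$ for all $u$, and $X$ is distributed as $-\tau$. The two one-sided derivatives are ordered and have the same law, so they are almost surely equal. □

*Reduction to one level.* Let $S$ interpolate the sums $S(j)=y_1+\dots+y_j$, $0\le j\le n$, linearly. The classical description of the estimator is $\hat\theta_j=\widetilde S(j)-\widetilde S(j-1)$; see Robertson, Wright and Dykstra (1988, Theorem 1.2.1). So $\hat k$ minimizes $\widetilde S(j)-tj$. It is an endpoint or a point at which $\widetilde S$ changes slope, whence $S(\hat k)=\widetilde S(\hat k)$. Therefore $\hat k$ also minimizes

$$V_t(j):=S(j)-S(k)-t(j-k)=q_t(j)-Z_t(j).$$

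Put $H(t)=S(k)-\widetilde S(k)=-\widetilde V_t(k)$ and $Q(t)=q_t(\hat k)$. Summation by parts and (9) give

$$-\langle\theta,y-\hat\theta\rangle=\sum_{j=1}^{n-1}(\theta_{j+1}-\theta_j)[S(j)-\widetilde S(j)]=\int H(t)\,dt,\qquad \|\hat\theta-\theta\|^2=2\int Q(t)\,dt. \tag{13}$$

Both $H$ and $Q$ are dominated by $M$. Indeed, $V_t\ge-M(t)/2$, so $0\le H(t)\le M(t)/2$. Also $V_t(\hat k)\le V_t(k)=0$, so $0\le Q(t)\le2Z_t(\hat k)-q_t(\hat k)\le M(t)$.

Now $\theta_i=\nu[F(x_i)]$ and $|F(x_i)-i/n|\le\Gamma_n$. With $c=\min\nu'>0$, it follows that at most $1+2n(h/c+\Gamma_n)$ indices satisfy $|\theta_i-t|<h$. Taking $h=n^{-1/3}$ in (10) gives

$$\sup_t\|M(t)\|_2=O(n^{1/3}). \tag{14}$$

LEMMA 4. *Fix $0<v<1$, and let $t=\nu(v)$ and $m=[n/\nu'(v)]^{2/3}$. Then $H(t)/\sqrt m$ and $Q(t)/\sqrt m$ converge in distribution to $-\widetilde W(0)$ and $\tau^2/2$, respectively.*

PROOF. Let $s_j=(j-k)/m$ for $0\le j\le n$. Since $k=nF_n[F^{-1}(v)]$, one has $|k/n-v|\le\Gamma_n$, so $s_0\to-\infty$ and $s_n\to\infty$. Only distributions are at issue, so the errors may be constructed for every $n$ from one Brownian motion, as $\varepsilon_j=\sqrt m\,[\mathbb B(s_j)-\mathbb B(s_{j-1})]$. It will be shown that the convergence then holds almost surely.

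Define $g_n$ and $W_n$ on $[s_0,s_n]$ by linear interpolation of

$$g_n(s_j)=\frac{q_t(j)}{\sqrt m},\qquad W_n(s_j)=\frac{V_t(j)}{\sqrt m}=\mathbb B(s_j)+g_n(s_j).$$

The slope of $g_n$ on $(s_{j-1},s_j)$ is $\sqrt m(\theta_j-t)$, so $g_n$ is convex. Uniformly for bounded $s_j$, (7) gives

$$\sqrt m(\theta_j-t)=\sqrt m\,[\nu'(v)+o(1)]\Big[\frac{ms_j}n+O(\Gamma_n)\Big]=s_j+o(1).$$

Since $g_n(0)=0$, it follows that $g_n(s)\to s^2/2$ and $W_n\to W$ uniformly on compact sets.

Given $A>0$, choose $R>2(A+1)$, depending on the path, so that $\max_{|r-s|\le1}|\mathbb B(r)|\le|s|$ whenever $|s|\ge R$. For large $n$, $g_n(\pm R)\ge(A+1)R$, and convexity gives $g_n(s)\ge(A+1)|s|$ for $|s|\ge R$. Hence $W_n(s)\ge A|s|$ for $|s|\ge R$, and the same is true of $W$. Both functions vanish at $0$. So, for $|u|<A$, all minimizers of $W_n(s)-us$ and $W(s)-us$ lie in $[-R,R]$.

There are two consequences. First, the minimizer $s_{\hat k}$ of $W_n$ converges to $\tau$, and thus $Q(t)/\sqrt m=g_n(s_{\hat k})\to\tau^2/2$. Second, $\psi_n(u):=\min_s[W_n(s)-us]$ converges to $\psi(u)$ uniformly on compact sets. Since $\psi_n(u)\le\max[W_n(1),W_n(-1)]-|u|$, and likewise for $\psi$, the suprema converge as well. Therefore

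$$-\frac{H(t)}{\sqrt m}=\widetilde W_n(0)=\sup_u\psi_n(u)\to\sup_u\psi(u)=\widetilde W(0).\qquad\square$$

PROOF OF (8). By (14), the two sequences in Lemma 4 have bounded second moments. Hence $a$ and $b$ are finite and, for $0<v<1$,

$$n^{-1/3}E\,H[\nu(v)]\to a\,\nu'(v)^{-1/3},\qquad 2n^{-1/3}E\,Q[\nu(v)]\to b\,\nu'(v)^{-1/3}. \tag{15}$$

Almost surely $W$ takes negative values on both sides of $0$, so $\widetilde W(0)<0$ and $\tau\ne0$. Thus $a,b>0$.

Take expectations in (13). By (11) and (14), the levels outside $[\mu(0),\mu(1)]$ contribute $O(\log n)$. On that interval, substitute $t=\nu(v)$ and $dt=\nu'(v)\,dv$. The left sides of (15) are bounded uniformly in $v$ and $n$ by (14), so (8) follows from the bounded convergence theorem. □
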